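# Sharp sample bounds for uncertain least squares over arbitrary convex bodies

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the expected squared residual $E\|A(\delta)x-y(\delta)\|^2$ over a convex body $\mathcal X\subset\mathbb R^n$, from $N$ independent samples of the data. We assume that the squared residual varies by at most $V$ over $\mathcal X$, and we measure errors relative to $V$. We prove that the minimizer of the empirical mean over $\mathcal X$ has error at most $\varepsilon$, with probability $1-\alpha$, once $N$ is of order
$$\frac{\tau^2+\ln(1/\alpha)}{\varepsilon^2}+\frac{\tau\sqrt n}{\varepsilon},$$
where $\tau\in[1,\sqrt n]$ is the type 2 constant of the norm dual to $\mathcal X-\mathcal X$. On every convex body, the worst-case expected error of this solution is within a factor $O(1+\sqrt{n/N})$ of that of the best algorithm. Thus sampled least squares, without regularization or tuning, is minimax optimal up to an absolute constant as soon as $N\ge n$. We also construct bodies on which this factor is attained for all $N\ge\sqrt{n\ln n}$. The main tool is an inequality for random sums of positive semidefinite forms of any rank on an arbitrary finite-dimensional normed space.

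*Keywords:* Least-squares; Stochastic uncertainty; Sample complexity; Minimax optimality; Matrix concentration; Rademacher type

## 1. Introduction

Consider a least-squares (LS) problem whose data $A(\delta)\in\mathbb R^{m,n}$, $y(\delta)\in\mathbb R^m$ depend on a random parameter $\delta$. The problem of least squares with stochastic uncertainty (LSSU) is
$$\min_{x\in\mathcal X}\phi(x),\qquad \phi(x)\doteq E[f(x,\delta)],\qquad f(x,\delta)\doteq\|A(\delta)x-y(\delta)\|^2, \tag{1}$$
where the set $\mathcal X$ describes constraints or prior knowledge. The usual way to solve (1) is to draw $N$ samples of the data and minimize the empirical mean of $f$.

Calafiore and Dabbene [7] analyzed this method when $\mathcal X$ is a ball, measuring the error in units of the total variation $V$ of $f$ over $\mathcal X$. They showed that $O(\varepsilon^{-2}(n\ln(1/\varepsilon)+\ln(1/\alpha)))$ samples give accuracy $\varepsilon$ with confidence $1-\alpha$. They compared this with a stochastic gradient method, which needs tuning but has a bound free of $n$. Their comparison raises a basic question: *how much is lost, relative to the best possible algorithm, by simply solving the sampled LS problem?*

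For general convex costs a great deal can be lost [20,10,6]. On the Euclidean ball, empirical minimization may need order $n/\varepsilon$ samples, while order $\varepsilon^{-2}$ suffice for gradient methods. Carmon, Livni and Yehudayoff [8] proved a nearly matching upper bound on every symmetric convex body. At fixed confidence, their bound is the sample size for linear costs plus $O(n\ln(1/\varepsilon)/\varepsilon)$. On sets where linear problems are easy, it reaches the optimal rate only when $N$ is at least of order $n^2$.

The quadratic structure of (1) is known to help in special cases. On ellipsoids one can use matrix Chernoff bounds [23]. For data with a single row there are chaining estimates on uniformly convex bodies [13]. For data with few rows there is the vector contraction inequality [18], which costs a factor $\sqrt m$ in the error. For a general body and an unrestricted number of rows, we know of no better bound than that of [8].

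In this paper we answer the question for all convex bodies. Let $\hat r_N(\mathcal X)$ be the worst-case expected relative error of the empirical minimizer, and let $r_N^*(\mathcal X)$ be the same quantity for the best algorithm. We prove that
$$\hat r_N(\mathcal X)\le C\left(1+\sqrt{n/N}\right)r_N^*(\mathcal X) \tag{2}$$
for every $\mathcal X$ and $N$, with an absolute constant $C$. In terms of sample size, for small $\varepsilon$ and $\alpha$, whatever any algorithm guarantees with $N_0$ samples is guaranteed by sampled LS with $C(N_0+n)$ samples. By [10], both statements are false for general convex costs.

We also show that (2) is sharp for $N\ge\sqrt{n\ln n}$. In particular, there are bodies on which $O(\ln n)$ samples suffice for a fixed small accuracy, while every empirical minimizer needs order $\sqrt{n\ln n}$. The logarithmic dependence on $n$ in the Euclidean matrix inequalities therefore does not extend to other geometries.

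Optimality is meant throughout in the worst case over problems on a fixed set. Instance-wise optimality is a different question, for which see [14,26].

Section 1.1 fixes the setting. Section 2 derives a lower bound for all algorithms from a special class of problems. Section 3 contains the main inequality (Lemma 2), the sample bound (Theorem 2) and its sharpness (Theorem 3). Section 4 compares the method with a stochastic gradient scheme and proves (2) and its converse. Section 5 gives examples, and Section 6 concludes.

### 1.1. Notation and assumptions

The symbol $\|\cdot\|$ denotes the Euclidean or the spectral norm. The letters $c,C$ denote positive absolute constants, which may change from line to line, and $s_1,s_2,\dots$ are independent uniform signs. Standard probabilistic tools used without a reference are in [4,16].

The set $\mathcal X\subset\mathbb R^n$ is a convex body, that is, a compact convex set with nonempty interior. It need not be symmetric. A *problem on $\mathcal X$* is a distribution of the data $(A(\delta),y(\delta))$, with any number of rows, such that $\phi$ is finite and
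$$f(x,\delta)-f(x',\delta)\le V\qquad\text{for all }x,x'\in\mathcal X\text{ and all }\delta. \tag{3}$$
Let $x^*$ minimize $\phi$ over $\mathcal X$, and put $\phi^*=\phi(x^*)$. The *relative error* of $x$ is $(\phi(x)-\phi^*)/V$. Given i.i.d. samples $\delta^{(1)},\dots,\delta^{(N)}$, let
$$\hat\phi(x)\doteq\frac1N\sum_{i=1}^Nf(x,\delta^{(i)}),\qquad \hat x_N\in\arg\min_{x\in\mathcal X}\hat\phi(x).$$
In [7], $x^*$ and $\hat x_N$ are unconstrained minimizers that are assumed to lie in $\mathcal X$. Our upper bounds include that case.

An *algorithm* is a possibly randomized map from $N$ samples of the data to $\mathcal X$. It knows $\mathcal X$ and $V$, but not the distribution. It is *$(\varepsilon,\alpha)$-reliable* if, for every problem on $\mathcal X$, its relative error is at most $\varepsilon$ with probability at least $1-\alpha$.

Put $\mathcal D\doteq\mathcal X-\mathcal X$ and $\|g\|_*\doteq\max_{h\in\mathcal D}g^{\rm T}h$. Let $\tau_N$ be the least number such that
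$$E\Big\|\sum_{i=1}^Ns_ig_i\Big\|_*\le\tau_N\Big(\sum_{i=1}^N\|g_i\|_*^2\Big)^{1/2}\qquad\text{for all }g_1,\dots,g_N\in\mathbb R^n.$$
The sequence $\tau_N$ is nondecreasing, and $\tau\doteq\sup_N\tau_N$ is the *type 2 constant* of $\|\cdot\|_*$. We have
$$1\le\tau_N\le\tau\le\sqrt n,\qquad \tau\le C\tau_n. \tag{4}$$
The bound $\sqrt n$ follows from John's theorem. The last inequality is a theorem of Tomczak-Jaegermann [22], combined with the Khintchine–Kahane inequality.

Conditioning and symmetrization give two consequences. If $\xi_1,\dots,\xi_N$ are independent symmetric random vectors, then
$$E\Big\|\sum_i\xi_i\Big\|_*\le\tau_N\Big(\sum_iE\|\xi_i\|_*^2\Big)^{1/2}. \tag{5}$$
If $\bar\xi$ is the average of $k\le N$ independent copies of any random vector $\xi$, then
$$E\|\bar\xi-E\xi\|_*\le2\tau_N\big(E\|\xi\|_*^2/k\big)^{1/2}. \tag{6}$$

**Lemma 1.** *Under* (3), *for all $h\in\mathcal D$, $z\in\mathcal X$ and $\delta$,*
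$$\|A(\delta)h\|^2\le4V,\qquad\|\nabla f(z,\delta)\|_*\le6V.$$

**Proof.** Omit $\delta$. For $x,x'\in\mathcal X$,
$$\tfrac12\|A(x-x')\|^2=f(x)+f(x')-2f\big(\tfrac{x+x'}2\big)\le2V.$$
Consequently $\nabla f(z)^{\rm T}(x-z)=f(x)-f(z)-\|A(x-z)\|^2$ lies in $[-5V,V]$ for every $x\in\mathcal X$. □

## 2. A lower bound from almost linear costs

We begin with a special case, which provides the benchmark for the rest of the paper. Translate $\mathcal X$ so that it contains the origin. If $\|e\|_*=1$, $\sigma=\pm1$ and $\eta>0$, then
$$\Big(\eta e^{\rm T}x+\frac\sigma{2\eta}\Big)^2=\sigma e^{\rm T}x+\frac1{4\eta^2}+\eta^2(e^{\rm T}x)^2, \tag{7}$$
and the last term lies in $[0,\eta^2]$ on $\mathcal X$. Linear costs are thus approximated, up to an additive constant, by LS costs with $V=1+\eta^2$. Lower bounds for linear costs in terms of Rademacher averages are known, see [21]. We prove the version that we need.

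**Theorem 1.** *Let $\mathcal X$ be a convex body and let an algorithm use $N$ samples.*

(a) *There is a problem on $\mathcal X$ for which its relative error exceeds $\tau_N/(70\sqrt N)$ with probability at least $1/128$.*

(b) *If it is $(\varepsilon,\alpha)$-reliable and $\varepsilon\le1/6$, then $N\ge\ln(1/(4\alpha))/(27\varepsilon^2)$.*

**Proof.** (a) Choose $g_1,\dots,g_N$ with $\sum_i\|g_i\|_*^2=1$ and $E\|\sum_is_ig_i\|_*=\tau_N$. Form a list $e_1,\dots,e_J$ in which, for each $g_i\neq0$, the vector $g_i/\|g_i\|_*$ is repeated $\ell_i=\lceil32N\|g_i\|_*^2\rceil$ times. Then $J\le33N$.

Let $\sigma_1,\dots,\sigma_J$ be independent uniform signs, and put $b=\sum_j\sigma_je_j$ and $M=E\|b\|_*$. We use the sharp Khintchine–Kahane inequality [15]: in any normed space, the second moment of the norm of a Rademacher sum is at most twice its squared first moment. It gives $E\|b\|_*^2\le2M^2$. It also shows that a sum of $\ell_i$ signs has mean absolute value at least $\sqrt{\ell_i/2}\ge4\sqrt N\|g_i\|_*$. By Jensen's inequality and the contraction principle,
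$$M\ge4\tau_N\sqrt N.$$

Let $\delta$ be uniform on $\{1,\dots,J\}$, with linear cost $\sigma_\delta e_\delta^{\rm T}x$, and reveal the sampled pairs $(\delta,\sigma_\delta)$ to the algorithm. Its output $\tilde x$ has error $Y/J$, where
$$Y=b^{\rm T}\tilde x-\min_{x\in\mathcal X}b^{\rm T}x\in[0,\|b\|_*].$$
Since $b$ is symmetric, $E[-\min_xb^{\rm T}x]=M/2$. Given the observations, the conditional mean of $b$ is the sum $b'$ of its observed terms. There are at most $N$ of these, so
$$|Eb^{\rm T}\tilde x|\le E\|b'\|_*\le\tau_N\sqrt N\le M/4.$$
Hence $EY\ge M/4$ and $EY^2\le2M^2$. By the Paley–Zygmund inequality, with probability at least $1/128$,
$$Y/J\ge M/(8J)\ge\tau_N/(66\sqrt N).$$
The same probability bound holds for some fixed $\sigma$. Using the costs (7), with a sufficiently small $\eta$ chosen in advance, proves (a).

(b) Fix $e$ with $\|e\|_*=1$, and consider the two problems (7) in which $\sigma$ is a random sign with mean $3\varepsilon$ or $-3\varepsilon$. For the linear costs, the two errors of any point add up to $3\varepsilon$. So for small $\eta$ no point has relative error at most $\varepsilon$ in both problems. The Kullback–Leibler divergence between the two laws of $\sigma$ is $3\varepsilon\ln\frac{1+3\varepsilon}{1-3\varepsilon}\le27\varepsilon^2$. The two-point testing bound [24, Theorem 2.2] then gives $\alpha\ge\frac14\exp(-27N\varepsilon^2)$. □

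## 3. Empirical mean minimization on a general convex body

We now show that the empirical minimizer comes close to the limit set by Theorem 1. After expanding $f$ around $x^*$, the linear term is handled by (6). The difficulty is to control the quadratic term $\|A(\delta)h\|^2$ uniformly over $h\in\mathcal D$, with no restriction on the rank of $A(\delta)$ and no Euclidean structure on $\mathcal D$.

The next lemma does this. Its proof takes the missing Euclidean structure from the second-moment matrix of the random point $h$ itself. This matrix splits each $A_i$ into a part of low rank and a part that is insensitive to Gaussian noise. The first part is treated by Gaussian comparison. The second is linearized by replacing one copy of $h$ with a noisy observation of it.

Gaussian perturbation combined with a change of measure is a familiar device for Euclidean and $\ell_p$ norms [19,1]. We combine it with the following inequality of Vitale [25]. If $\gamma$ is a standard Gaussian vector in $\mathbb R^N$ and $\mathcal T\subset\mathbb R^N$ is bounded, then
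$$E\exp\Big(\sup_{a\in\mathcal T}\big[\gamma^{\rm T}a-\tfrac12\|a\|^2\big]\Big)\le\exp\Big(E\sup_{a\in\mathcal T}\gamma^{\rm T}a\Big). \tag{8}$$
Throughout this section we write
$$d\doteq\tau_N\sqrt n.$$

**Lemma 2** (*Random sums of quadratic forms*). *Let $A_1,\dots,A_N$ be fixed matrices with $\|A_iu\|\le1$ for all $u\in\mathcal D$. Let $h\in\mathcal D$ be an arbitrary function of the signs $s_1,\dots,s_N$, and let $v=E\sum_i\|A_ih\|^2$. Then*
$$E\sum_{i=1}^Ns_i\|A_ih\|^2\le\sqrt{37\,d\,v}. \tag{9}$$

**Proof.** We may assume $v>0$. Realize the signs as $s_i=\operatorname{sign}\gamma_i$, with $\gamma$ standard Gaussian. Since $h$ depends only on the signs,
$$E\sum_is_i\|A_ih\|^2=\sqrt{\pi/2}\;E\sum_i\gamma_i\|A_ih\|^2. \tag{10}$$
Let $\Sigma=E[hh^{\rm T}]$ and $\theta=\tau_N/\sqrt n\in(0,1]$, so that
$$n\theta=\tau_N^2/\theta=d,\qquad\sum_i\operatorname{tr}(A_i\Sigma A_i^{\rm T})=v.$$
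Let $P_i$ be the spectral projector of $A_i\Sigma A_i^{\rm T}$ for the eigenvalues greater than $\theta$. Put $B_i=P_iA_i$ and $G_i=(I-P_i)A_i$. Then $\|A_iu\|^2=\|B_iu\|^2+\|G_iu\|^2$, and
$$\sum_i\operatorname{rank}P_i\le v/\theta,\qquad G_i\Sigma G_i^{\rm T}\preceq\theta I. \tag{11}$$
All these matrices are deterministic.

*The part of low rank.* Let $w_1,\dots,w_N$ be independent standard Gaussian vectors. For $u,u'\in\mathcal D$,
$$\big|\|B_iu\|^2-\|B_iu'\|^2\big|\le2\|B_i(u-u')\|.$$
The Sudakov–Fernique inequality therefore gives
$$E\sup_{u\in\mathcal D}\sum_i\gamma_i\|B_iu\|^2\le2E\sup_{u\in\mathcal D}\sum_iw_i^{\rm T}B_iu=2E\Big\|\sum_iB_i^{\rm T}w_i\Big\|_*.$$
Moreover $\|B_i^{\rm T}w_i\|_*\le\|P_iw_i\|$. By (5) and (11),
$$E\sum_i\gamma_i\|B_ih\|^2\le2\tau_N\sqrt{v/\theta}=2\sqrt{dv}. \tag{12}$$

*The remaining part.* For $z\in\mathbb R^n$ and $u\in\mathcal D$, define the vector $a(z,u)\in\mathbb R^N$ and the number $\omega(z)$ by
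$$a_i(z,u)=z^{\rm T}G_i^{\rm T}G_iu,\qquad\omega(z)=\tau_N\Big(\sum_i\|G_iz\|^2\Big)^{1/2}.$$
Since $\|G_i^{\rm T}G_iz\|_*\le\|G_iz\|$, inequality (5) shows that $E\sup_{u\in\mathcal D}\gamma^{\rm T}a(z,u)\le\omega(z)$ for each fixed $z$. For $\lambda>0$ let
$$F(\gamma,z)=\sup_{u\in\mathcal D}\Big[\lambda\gamma^{\rm T}a(z,u)-\frac{\lambda^2}2\|a(z,u)\|^2\Big]-\lambda\omega(z).$$
By (8),
$$E\,{\rm e}^{F(\gamma,z)}\le1\qquad\text{for each fixed }z. \tag{13}$$

Let $\zeta$ be a centered Gaussian vector with covariance $\Sigma/\theta$, independent of $\gamma$. The vector $h$ always lies in the range of $\Sigma$. Hence the Kullback–Leibler divergence of the law of $(\gamma,h+\zeta)$ from the law of $(\gamma,\zeta)$ equals
$$\frac\theta2E[h^{\rm T}\Sigma^\dagger h]=\frac\theta2\operatorname{rank}\Sigma\le\frac d2,$$
where $\Sigma^\dagger$ is the pseudo-inverse. The variational inequality $E_\mu F\le{\rm KL}(\mu\|\nu)+\ln E_\nu{\rm e}^F$, together with (13), yields $EF(\gamma,h+\zeta)\le d/2$. Choosing $u=h$ in the supremum, we get
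$$E\gamma^{\rm T}a(h+\zeta,h)\le\frac d{2\lambda}+\frac\lambda2E\|a(h+\zeta,h)\|^2+E\omega(h+\zeta). \tag{14}$$

Because $\zeta$ is centered and independent of $\gamma$, the left side of (14) equals $E\sum_i\gamma_i\|G_ih\|^2$. Next, by (11) and $\|G_ih\|\le1$,
$$Ea_i(h+\zeta,h)^2=E\|G_ih\|^4+\frac1\theta E\big[(G_ih)^{\rm T}G_i\Sigma G_i^{\rm T}(G_ih)\big]\le2E\|G_ih\|^2.$$
Thus $E\|a(h+\zeta,h)\|^2\le2v$. Finally, $E\sum_i\|G_i(h+\zeta)\|^2\le(1+1/\theta)v\le2v/\theta$, so that $E\omega(h+\zeta)\le\sqrt{2dv}$. With $\lambda=\sqrt{d/(2v)}$, inequality (14) becomes
$$E\sum_i\gamma_i\|G_ih\|^2\le2\sqrt{2dv}. \tag{15}$$
Now combine (10), (12) and (15), and note that $\frac\pi2(2+2\sqrt2)^2<37$. □

Since (9) involves $v$ rather than $N$, it yields a one-sided estimate of order $1/N$. We obtain it by symmetrization with an offset, as in [17].

**Lemma 3.** *For a problem on $\mathcal X$, let $Q(h)=E\|A(\delta)h\|^2$, and let $\hat Q(h)$ be the corresponding empirical mean. Then*
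$$E\sup_{h\in\mathcal D}\big[Q(h)-2\hat Q(h)\big]\le360V\frac dN,\qquad E\sup_{h\in\mathcal D}|Q(h)-\hat Q(h)|\le98V\sqrt{\frac dN}. \tag{16}$$

**Proof.** Put $q_i(h)=\|A(\delta^{(i)})h\|^2/(4V)$. By Lemma 1, Lemma 2 applies to these forms, conditionally on the samples. Applying it to a maximizer of $\sum_i(s_i-\frac13)q_i(h)$ gives
$$E\sup_{h\in\mathcal D}\sum_i\big(s_i-\tfrac13\big)q_i(h)\le\sup_{v\ge0}\big(\sqrt{37dv}-v/3\big)\le30d. \tag{17}$$
Let $q_i'$ be the forms of an independent sample. By Jensen's inequality, the first expectation in (16) is at most
$$\frac{4V}NE\sup_h\sum_i(q_i'-2q_i)=\frac{6V}NE\sup_h\sum_i\Big[(q_i'-q_i)-\tfrac13(q_i'+q_i)\Big].$$
Exchanging $q_i$ and $q_i'$ at random turns the bracket into $(s_i-\frac13)q_i'+(-s_i-\frac13)q_i$. Two applications of (17) prove the first bound.

For the second, symmetrization and $0\in\mathcal D$ bound the expectation by $(16V/N)E\sup_h\sum_is_iq_i(h)$. Apply (9) with $v\le N$. □

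We can now state the main sample bound.

**Theorem 2.** *Let $\mathcal X\subset\mathbb R^n$ be a convex body, let* (3) *hold, and let $\alpha,\varepsilon\in(0,1)$. Then*
$$E\,\frac{\phi(\hat x_N)-\phi^*}V\le\frac{24\tau_N}{\sqrt N}+\frac{360\tau_N\sqrt n}N. \tag{18}$$
*Moreover, if*
$$N\ge\frac{\big(24\tau+\sqrt{8\ln(1/\alpha)}\big)^2}{\varepsilon^2}+\frac{720\,\tau\sqrt n}\varepsilon, \tag{19}$$
*then with probability at least $1-\alpha$ every minimizer of $\hat\phi$ over $\mathcal X$ has relative error at most $\varepsilon$.*

**Proof.** Every empirical minimizer satisfies $\phi(\hat x_N)-\phi^*\le Z$, where
$$Z\doteq\sup_{x\in\mathcal X}\Big\{\phi(x)-\phi^*-2\big[\hat\phi(x)-\hat\phi(x^*)\big]\Big\}.$$
As in [8], we separate the tangent at $x^*$ from the remainder. Let $b=\nabla\phi(x^*)$, $\hat b=\nabla\hat\phi(x^*)$ and $h=x-x^*\in\mathcal D$. The expression in braces equals
$$-b^{\rm T}h+2(b-\hat b)^{\rm T}h+Q(h)-2\hat Q(h).$$
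Optimality of $x^*$ gives $b^{\rm T}h\ge0$. Lemma 1 and (6) give $E\|b-\hat b\|_*\le12V\tau_N/\sqrt N$. Together with Lemma 3, this bounds $EZ/V$ by the right side of (18).

By (3), changing one sample changes $Z$ by at most $4V/N$. McDiarmid's inequality shows that, with probability at least $1-\alpha$,
$$\frac ZV\le\frac{\kappa}{\sqrt N}+\frac{360\tau\sqrt n}N,\qquad \kappa=24\tau+\sqrt{8\ln(1/\alpha)}.$$
Since $\kappa/\sqrt N\le\varepsilon/2+\kappa^2/(2\varepsilon N)$, the right side is at most $\varepsilon$ under (19). □

Combining Theorems 1 and 2 gives a statement in which no geometric parameter appears.

**Corollary 1.** *Let $\mathcal X\subset\mathbb R^n$ be a convex body, $\varepsilon\le1/6$ and $\alpha<1/128$. If some algorithm is $(\varepsilon,\alpha)$-reliable on $\mathcal X$ with $N_0$ samples, then $\hat x_N$ is $(\varepsilon,\alpha)$-reliable for every $N\ge C(N_0+n)$.*

**Proof.** The algorithm remains reliable with $N_1=N_0+n$ samples, since it may ignore some of them. Theorem 1(a) and (4) give $\tau/\varepsilon\le C\sqrt{N_1}$. Theorem 1(b) gives $\ln(1/\alpha)/\varepsilon^2\le CN_1$. As $n\le N_1$, the right side of (19) is at most $CN_1$. □

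**Remark 1.** The computation of $\hat x_N$ does not involve $\tau$, $V$, $\varepsilon$ or $\alpha$. One accumulates the sums of $A^{\rm T}A$ and $A^{\rm T}y$ in a single pass over the samples, and then minimizes one convex quadratic function over $\mathcal X$.

**Remark 2.** The second bound in (16), together with $\tau_N^2\le d$, also gives the uniform convergence estimate
$$E\sup_{x\in\mathcal X}\big|(\phi-\hat\phi)(x)-(\phi-\hat\phi)(x^*)\big|\le110V\sqrt{\tau\sqrt n/N}.$$
Here $\tau\sqrt n$ takes the place of the P-dimension bound $9n$ of [7]. On the Euclidean ball, a factor $n^{1/4}$ was obtained by geometric methods in [3], and there it is not optimal. The next result shows that the effective dimension $\tau\sqrt n$ cannot be reduced for general bodies.

### 3.1. Sharpness of the bound

The construction below uses the idea of an unobserved coordinate [20,10], with coordinates replaced by blocks. The blocks are filled with random vectors, in the manner of Gluskin [11]. A quadratic cost can tell whether a block vanishes, while linear costs can exploit very little of this information.

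**Theorem 3.** *Let $n\ge6$ and $\sqrt{\ln n}\le T\le\sqrt n$. There is a symmetric convex body $\mathcal X\subset\mathbb R^n$ with $\tau\le CT$ and the following property. For every $N$ there is a problem on $\mathcal X$ such that, with probability at least $1/2$, every minimizer of $\hat\phi$ over $\mathcal X$ has relative error at least*
$$c\min\{1,\;T\sqrt n/N\}.$$

**Proof.** *The body.* Let $p=\lceil\sqrt n/T\rceil$ and $k=\lfloor(n-1)/(p+1)\rfloor$. Since $p+1\le\min\{n-1,\,3\sqrt n/T\}$, we have
$$k\ge T\sqrt n/8,\qquad k/p\le T^2.$$
Write the first $kp+k+1$ coordinates of $x\in\mathbb R^n$ as $(\xi^1,\dots,\xi^k,u,w)$, with $\xi^i\in\mathbb R^p$, $u\in\mathbb R^k$ and $w\in\mathbb R$. For each $S\subseteq\{1,\dots,k\}$ define a point $x_S$ as follows:

- for $i\in S$, set $\xi^i=0$ and $u_i=k^{-1/2}$;
- for $i\notin S$, set $u_i=0$ and give $\xi^i$ random entries $\pm p^{-1/2}$;
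- set $w=1$, and set the remaining coordinates to zero.

All the random signs are independent, also for different sets $S$. Let $\mathcal X$ be the convex hull of the points $\pm x_S$ and of the Euclidean ball of radius $1/2$ about the origin. Then
$$\|g\|_*=\max\Big\{\|g\|,\;2\max_S|g^{\rm T}x_S|\Big\}. \tag{20}$$

*Choice of the signs.* Let $\mathcal U$ be the set of $n\times n$ matrices $U$ with $\|U\|\le1$ and $\operatorname{tr}(UU^{\rm T})\le2k$. We claim that the signs can be chosen so that
$$\text{for every }U\in\mathcal U,\text{ fewer than }n^2\text{ sets }S\text{ satisfy }\|Ux_S\|>7T. \tag{21}$$
Let $\bar x_S$ be $x_S$ with $u$ and $w$ replaced by zero. Fix $U\in\mathcal U$, and let $\gamma$ be an independent standard Gaussian vector in $\mathbb R^n$. Then
$$E\,{\rm e}^{p\|U\bar x_S\|^2/4}=E\,{\rm e}^{\sqrt{p/2}\,\gamma^{\rm T}U\bar x_S}\le E\,{\rm e}^{\|U^{\rm T}\gamma\|^2/4}=\det\big(I-\tfrac12UU^{\rm T}\big)^{-1/2}\le2^k,$$
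where we used $1-a/2\ge2^{-a}$ on $[0,1]$. So the event $\|U\bar x_S\|>4\sqrt{k/p}$ has probability at most $2^k{\rm e}^{-4k}$. By independence, it occurs for $n^2$ or more sets $S$ with probability at most
$$\big(2^k\cdot2^k{\rm e}^{-4k}\big)^{n^2}\le{\rm e}^{-2kn^2}.$$
The set $\mathcal U$ contains a $k^{-1/2}$-net, in the spectral norm, with at most $(3\sqrt k)^{n^2}$ elements. Since $3\sqrt k<{\rm e}^{2k}$, some choice of signs has fewer than $n^2$ exceptional sets for every element of the net. Passing from the net to $\mathcal U$ adds at most $1$ to the norm, because $\|\bar x_S\|\le\sqrt k$. Passing from $\bar x_S$ to $x_S$ adds at most $\sqrt2$. As $4T+1+\sqrt2\le7T$, this proves (21). Fix such a choice.

*The type constant.* Take any finite family $g_i$ with $\sum_i\|g_i\|_*^2=1$, and put $g=\sum_is_ig_i$ and $W=\sum_ig_ig_i^{\rm T}$. By (20), $\operatorname{tr}W\le1$ and $x_S^{\rm T}Wx_S\le1/4$ for all $S$. In particular $E\|g\|\le1$.

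Let $P$ project onto the span of $k$ leading eigenvectors of $W$, and let $W'=(I-P)W(I-P)$. Then $kW'\preceq I-P$, so $U=(P+kW')^{1/2}$ belongs to $\mathcal U$. Call $S$ regular if $\|Ux_S\|\le7T$. For regular $S$,
$$\|Px_S\|\le7T,\qquad x_S^{\rm T}W'x_S\le49T^2/k.$$
Recall that the maximum absolute value of $L$ Rademacher sums, each of variance at most $\rho^2$, has mean at most $\rho\sqrt{2\ln(2L)}$. Splitting $x_S=Px_S+(I-P)x_S$, we obtain
$$E\max_{S\text{ regular}}|g^{\rm T}x_S|\le7T+\frac{7T}{\sqrt k}\sqrt{2\ln2^{k+1}}\le21T.$$
By (21), the maximum over the other sets has mean at most $\frac12\sqrt{2\ln(2n^2)}$. Therefore
$$\tau\le1+42T+\sqrt{2\ln(2n^2)}\le CT.$$

*The problem.* Let $\beta=\min\{1/k,1/(4N)\}$. Let $\delta$ take each value $1,\dots,k$ with probability $\beta$, and the value $0$ otherwise. For $\eta\in(0,1]$ define the LS costs
$$f(x,0)=(w-1)^2+\eta\|u\|^2,\qquad f(x,i)=f(x,0)+\|\xi^i\|^2+(u_i-k^{-1/2})^2.$$
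On $\mathcal X$ we have $|w|,\|u\|,\|\xi^i\|\le1$, so (3) holds with $V=10$. Evaluating $\phi$ at $x_{\{1,\dots,k\}}$ gives $\phi^*\le\eta$.

Fix a sample, and let $S$ be the set of nonzero values that occur in it. Write $\hat\phi(x)=\psi(x)+\eta\|u\|^2$, where $\psi\ge0$ does not depend on $\eta$ and $\psi(x_S)=0$. Each empirical minimizer satisfies
$$\psi(x)+\eta\|u\|^2\le\eta|S|/k.$$
Any limit point $x$ of minimizers as $\eta\to0$ therefore has $\psi(x)=0$ and $\|u\|^2\le|S|/k$. The first condition gives $w=1$, so $x$ is a convex combination of the points $x_{S'}$. It also gives $u_i=k^{-1/2}$ for $i\in S$. The second condition then forces $u_i=0$ for $i\notin S$. This $u$ is a vertex of the cube $[0,k^{-1/2}]^k$, and hence $x=x_S$.

We have $\phi(x)\ge\beta\sum_i\|\xi^i\|^2$, and the right side equals $\beta(k-|S|)$ at $x_S$. There are finitely many possible samples. So for sufficiently small $\eta$, whenever $|S|\le k/2$, every empirical minimizer satisfies
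$$\phi(\hat x_N)-\phi^*\ge\frac{\beta k}4\ge\frac14\min\Big\{1,\frac{T\sqrt n}{32N}\Big\}.$$
Finally $E|S|\le kN\beta\le k/4$, so $|S|\le k/2$ with probability at least $1/2$. □

**Remark 3.** On these bodies the whole bound (19) is necessary up to a constant factor, for $\alpha<1/128$ and $\varepsilon$ below an absolute constant. Indeed, suppose that $\hat x_N$ is $(\varepsilon,\alpha)$-reliable. Theorem 3 gives $N\ge c\tau\sqrt n/\varepsilon$. If $N\le n$, this implies $N\ge N^2/n\ge c\tau^2/\varepsilon^2$. If $N>n$, the bound $N\ge c\tau^2/\varepsilon^2$ follows from Theorem 1(a) and (4). Theorem 1(b) supplies the confidence term.

## 4. Comparison with a stochastic gradient approach

To see that the second term of (19) is a defect of empirical minimization, we need an algorithm that avoids it. We use a conditional gradient method that estimates differences of gradients along a binary tree. The ideas come from [27,2], and we give the short analysis needed for a general body.

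For an integer $t\ge1$, let $2^{j(t)}$ be the largest power of two dividing $t$, and let $t'=t-2^{j(t)}$.

**Algorithm 1.** *Given $N\ge6$, let $q$ be the largest integer with $6\cdot4^q\le N$. Put $J=2^q$ and $b_j=\lceil3^j(4/3)^q\rceil$. Start from any $x_1\in\mathcal X$. For $t=1,\dots,J$, take $b_{j(t)}$ fresh samples, denote their empirical mean by $\hat E$, and set*
$$g_t=\begin{cases}\hat E[\nabla f(x_t,\delta)]&\text{if }t'=0,\\ g_{t'}+\hat E[\nabla f(x_t,\delta)-\nabla f(x_{t'},\delta)]&\text{otherwise},\end{cases}$$
$$z_t\in\arg\min_{z\in\mathcal X}g_t^{\rm T}z,\qquad x_{t+1}=x_t+\frac2{t+1}(z_t-x_t).$$
*Return $x_{J+1}$.*

**Lemma 4.** *For every problem on $\mathcal X$, Algorithm 1 uses at most $N$ samples and has expected relative error at most $C\tau_N/\sqrt N$.*

**Proof.** The number of samples is at most
$$\sum_{j=0}^q2^{q-j}b_j\le2\cdot4^q\sum_{j=0}^q(2/3)^{q-j}\le6\cdot4^q.$$
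For $1\le r<t$, the update rule shows that $x_t-x_r$ belongs to $\mu\mathcal D$, where
$$\mu=1-\frac{r(r-1)}{t(t-1)}\le\frac{2(t-r)}t.$$
By Lemma 1, $\|2A^{\rm T}Ah\|_*\le8V$ for $h\in\mathcal D$. Hence every vector averaged at step $t$ has $\|\cdot\|_*$-norm at most $16V2^{j(t)}/t$. This also holds when $t'=0$, since then $t=2^{j(t)}$ and $\|\nabla f\|_*\le6V$.

The error $g_t-\nabla\phi(x_t)$ is the sum of the sampling errors at the nonzero indices among $t,t',t'',\dots$. These indices are at least $t/2$ and have distinct values of $j$. Put $\nu_t=\|g_t-\nabla\phi(x_t)\|_*$. Applying (6) conditionally at each step gives
$$tE\nu_t\le64V\tau_N\sum_{j=0}^q\frac{2^j}{\sqrt{b_j}}\le64V\tau_N\sum_{j=0}^q(3/4)^{(q-j)/2}\le512V\tau_N.$$

Let $\Delta_t=\phi(x_t)-\phi^*$. Convexity and the choice of $z_t$ give $\nabla\phi(x_t)^{\rm T}(z_t-x_t)\le-\Delta_t+\nu_t$. Expanding $\phi(x_{t+1})$ and using $Q\le4V$ on $\mathcal D$, we get
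$$t(t+1)\Delta_{t+1}\le(t-1)t\Delta_t+2t\nu_t+16V.$$
Summing over $t$ yields $E\Delta_{J+1}\le1040V\tau_N/J$, and $J\ge\sqrt{N/24}$. □

Recall that $r_N^*(\mathcal X)$ is the infimum, over algorithms using $N$ samples, of the largest expected relative error over problems on $\mathcal X$. Likewise, $\hat r_N(\mathcal X)$ is the largest expected relative error of $\hat x_N$, under any fixed measurable rule for breaking ties.

**Theorem 4.** *For every convex body $\mathcal X\subset\mathbb R^n$ and every $N\ge1$,*
$$\frac{\hat r_N(\mathcal X)}{r_N^*(\mathcal X)}\le C\Big(1+\sqrt{\frac nN}\Big).$$
*Conversely, for every $n\ge6$ there is a convex body $\mathcal X\subset\mathbb R^n$ such that, for all $N\ge\sqrt{n\ln n}$,*
$$\frac{\hat r_N(\mathcal X)}{r_N^*(\mathcal X)}\ge c\Big(1+\sqrt{\frac nN}\Big).$$

**Proof.** Theorem 1(a) and Lemma 4 give
$$c\tau_N/\sqrt N\le r_N^*(\mathcal X)\le C\tau_N/\sqrt N,$$
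where the upper bound is trivial for $N<6$. The first claim now follows from (18).

For the second, take the body of Theorem 3 with $T=\sqrt{\ln n}$. For $N\ge T\sqrt n$ we have $\hat r_N\ge cT\sqrt n/N$, whereas $r_N^*\le CT/\sqrt N$. So the ratio is at least $c\sqrt{n/N}$, and by definition it is also at least $1$. □

## 5. Examples

### 5.1. Standard sets

The table lists well-known estimates of $\tau$, and the order of the resulting sample size (19) at fixed confidence.

| Set $\mathcal X$ | Type constant $\tau$ | Sufficient sample size |
|---|---|---|
| Ellipsoid | $1$ | $\varepsilon^{-2}+\sqrt n\,\varepsilon^{-1}$ |
| $\ell_p$ ball, $1<p\le2$ | $\le(p-1)^{-1/2}$ | $(p-1)^{-1}\varepsilon^{-2}+\sqrt{n/(p-1)}\,\varepsilon^{-1}$ |
| Box | $\sqrt n$ | $n\varepsilon^{-2}$ |

In each case the first term dominates, up to a constant, once the sample size exceeds $n$. On a particular set the second term need not be tight. On an ellipsoid, for instance, matrix Chernoff bounds [23] replace $\sqrt n$ by a logarithm.

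The first two examples of [7] use a ball with $n=3$, $\varepsilon=0.1$ and $\alpha=10^{-3}$. The bound given there requires $3{,}115{,}043$ samples. Condition (19) is met with $N=112{,}000$.

### 5.2. A mixed-norm ball

The bodies of Theorem 3 are random. A weaker separation, still larger than any power of $\ln n$, occurs on the explicit set
$$\mathcal X=\Big\{x=(x_{z,a}):\ \sum_z\Big(\sum_a|x_{z,a}|\Big)^2\le1\Big\}.$$
Here $\|g\|_*=2(\sum_z\max_a|g_{z,a}|^2)^{1/2}$. The sub-Gaussian maximal inequality, applied for each $z$, gives $\tau\le C\sqrt{\ln n}$. So Algorithm 1 reaches any fixed accuracy with $O(\ln n)$ samples.

We build a hard problem from the private information retrieval scheme of Dvir and Gopi [9]. Codes were used in a similar way for tensor norms in [5]. By a theorem of Grolmusz [12], in the form used in [9], for all large $r$ there are vectors $u_i,v_i\in\mathbb Z_6^r$, $i=1,\dots,k$, with
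$$k\ge\exp\Big(\frac{c\ln^2r}{\ln\ln r}\Big),\qquad u_i^{\rm T}v_i=0,\qquad u_j^{\rm T}v_i\in\{1,3,4\}\quad(j\ne i).$$
Let $z$ range over $\mathbb Z_2^r$ and $a$ over $\mathbb Z_3^{r+1}$, so that $n=3\cdot6^r$. Reducing $u_i,v_i$ modulo 2 or 3 as appropriate, define for $S\subseteq\{1,\dots,k\}$
$$a_S(z)=\sum_{j\notin S}(-1)^{u_j^{\rm T}z}(1,u_j)\in\mathbb Z_3^{r+1},\qquad\pi_i(a)=(1,-v_i)^{\rm T}a\in\mathbb Z_3.$$
Then, modulo 3,
$$\pi_i(a_S(z))+\pi_i(a_S(z+v_i))=\sum_{j\notin S}(-1)^{u_j^{\rm T}z}\big(1+(-1)^{u_j^{\rm T}v_i}\big)\big(1-u_j^{\rm T}v_i\big).$$
The terms with $j\ne i$ vanish, and the term with $j=i$ is $\pm2$. So the sum is zero exactly when $i\in S$.

Define $A_i$, with rows indexed by $(z,l)\in\mathbb Z_2^r\times\mathbb Z_3$, by
$$(A_ix)_{z,l}=\sum_{a:\,\pi_i(a)=l}x_{z,a}-\sum_{a:\,\pi_i(a)=-l}x_{z+v_i,a}.$$
We have $\|A_ix\|\le2$ on $\mathcal X$. Let $\delta$ be uniform on $\{1,\dots,k\}$ and let $f(x,\delta)=\|A_\delta x\|^2$, so that $V=4$ and $\phi^*=0$.

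Let $x_S\in\mathcal X$ have entries $2^{-r/2}$ at the positions $(z,a_S(z))$ and zeros elsewhere. By the identity above, $\|A_ix_S\|^2$ equals $0$ for $i\in S$ and $2$ for $i\notin S$. If $S$ is the set of sampled indices, then $x_S$ is an empirical minimizer. For $N\le k/2$ its relative error is at least $1/4$. Hence, in these dimensions, at least
$$\exp\Big(\frac{c(\ln\ln n)^2}{\ln\ln\ln n}\Big)$$
samples are needed before all empirical minimizers have relative error below $1/4$.

## 6. Conclusions

For LS costs of bounded variation on a convex body, minimizing the empirical mean is minimax optimal up to an absolute constant once there are as many samples as unknowns. With fewer samples it loses at most a factor of order $\sqrt{n/N}$, and this loss does occur for $N\ge\sqrt{n\ln n}$. Both facts reflect the effective dimension $\tau\sqrt n$ of the quadratic part of the cost. This is the geometric mean of the number of unknowns $n$ and the quantity $\tau^2$ that governs linear problems.

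Two questions remain open. Our matching lower bound requires the bound on $\tau$ to be at least of order $\sqrt{\ln n}$, and we do not know the exact worst case when $\tau$ is bounded. Also, for $N<n$ we have determined the worst case over bodies, but not the error on each individual body.
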